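# Learning to Deter Multi-Target Attackers with Unknown Independent Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study repeated security games in which the attacker sees the defender's coverage probabilities and attacks the $m$ targets, out of $n$, that he likes best. His utilities are redrawn each round from fixed, unknown distributions and are independent across targets. The defender does not know her own payoffs and observes only the targets she patrols. She seeks the best commitment whose probabilities are positive multiples of $1/G$.

We prove that $\mathrm{poly}(n,G)$ rounds suffice to come within $O(\sqrt{m\log n})$ of this optimum, on a utility scale of $m$. The schedules are arbitrary, provided that each commitment lets her watch any two targets together. Suppose also that coverage can be lowered freely, that it never makes a target more attractive, and that any $m$ targets can be watched together. Then she can come within any $\varepsilon$ in $(nG)^{O(m\log(2m)+\log(1/\varepsilon))}$ rounds. Together, these results give any fixed relative accuracy in quasi-polynomially many rounds, for every $m$. Finally, accuracy $1/n$ requires $n^{\Omega(\log n/\log\log n)}$ rounds even for $m=1$. Our bounds count rounds of play, not computation.

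**General Terms:** Game theory; Security; Theory

**Keywords:** Repeated Security Games; Optimal Commitment; Random Utility

## 1. INTRODUCTION

Patrols catch attackers, and they also change where attackers go. To plan for the second effect, a defender must predict the response to coverage that she has never tried. The usual approach is to fit a behaviour model, such as Quantal Response (QR) or its subjective-utility version SUQR [12]. Its guarantees depend on the model being right.

Xu, Tran-Thanh and Jennings [18] asked how to play without such a model. In their game the attacker hits several targets at once, payoffs are random and unknown, and feedback comes only from patrolled targets. Their algorithm, FPL-UE, is measured against the best fixed patrol for the attacks that actually occurred. This benchmark ignores deterrence. Section 2 gives a game in which every algorithm meeting it loses $m/4-o(1)$ per round against the best commitment.

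We therefore ask whether the best commitment itself can be learned without a behaviour model. We assume a stationary attacker whose utilities are independent across targets. This is more restrictive than the arbitrary attacker of [18], in exchange for a benchmark that accounts for deterrence. It covers perfectly rational attackers, QR, SUQR, probit noise, arbitrary probability weighting, and independently distributed payoffs as in [9]. The difficulty is that there are exponentially many commitments, no parametric form links them, and the attacker's utilities are never observed. Our contributions are as follows.

- With many attacks, learning is polynomial. If any two targets can be watched together, the loss after $\mathrm{poly}(n,G)$ rounds is an $O(\sqrt{\log n/m})$ fraction of the utility range (Theorem 1).
- With a fixed number of attacks, learning is also polynomial at every fixed accuracy. Here we need a monotone attacker, freely reducible coverage, and the ability to watch $m$ targets together (Theorem 2). Under these conditions, quasi-polynomially many rounds give any fixed relative accuracy for all $m$ (Corollary 3).
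- The exponent in Theorem 2 must grow with the accuracy. For $m=1$ and accuracy $1/n$, it is optimal up to a factor $O(\log\log n)$ (Theorem 4).

### 1.1 Additional Related Work

One line of work learns an optimal commitment from a deterministic single-target attacker [3, 13]. For random attackers, [8] assumes the logit form, and [16] studies SUQR and a Lipschitz class with sample bounds exponential in $n$. The no-regret algorithms of [2] use a known list of attacker types, and [5] extends this line to multiple attacks. With unknown types in general Stackelberg games, observing only actions can force regret exponential in the bit length of the payoffs [4]. Known games with multi-target attackers are treated in [10].

A second line learns choice models by offering sets from which one item is chosen [15, 17]. A defender cannot choose such sets freely, because removing a target from consideration costs resources. To our knowledge, neither line gives a subexponential bound for our setting.

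We borrow several tools. Exploring whatever cannot yet be predicted is the principle of [11]. Replacing a top-$m$ rule by a threshold is familiar from order sampling [14]. We also use resampling differences [7] and the log-determinant potential [1]. Chen and Moitra [6] use products of indicators to test linear dependence, and our lower bound adapts their idea of cancelling all proper moments of $p$ variables on $O(p^2)$ points.

## 2. PROBLEM FORMULATION

**The Game:** There are $n$ targets and a set $\mathcal V\subseteq\{0,1\}^n$ of feasible patrols. A *commitment* is a coverage vector in a given nonempty set
$$\mathcal X\subseteq \mathrm{conv}(\mathcal V)\cap\{1/G,2/G,\dots,1\}^n .$$
Each round proceeds as follows.

1. The defender chooses $x\in\mathcal X$ and samples a patrol from a mixed strategy with coverage $x$.
2. The attacker sees $x$ and draws a utility $W_i(x_i)$ for each target. He attacks the set $A_x$ of the $m$ best targets, where $1\le m<n$.
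3. For each $i\in A_x$, the defender receives $U_i^c$ if $i$ is patrolled and $U_i^u$ otherwise.
4. At each patrolled target she observes $U_i^c$, $U_i^u$, and whether it was attacked.

**Information and Behaviour Assumptions:** The utilities are independent across targets and rounds. The law of $W_i(s)$ is arbitrary for each target $i$ and level $s$. We take these laws to be atomless. This also covers ties broken by priority or at random: append a tie-breaking variable and relabel the ordered values monotonically.

The payoffs $U_i^c,U_i^u\in[-0.5,0.5]$ are i.i.d. over rounds and independent of the attacker's utilities. The defender knows only $\mathcal V$, $\mathcal X$ and $m$.

**DEFINITION 1.** *The game is* $r$-visible *if, for each $x\in\mathcal X$ and each set of at most $r$ targets, some mixed strategy with coverage $x$ patrols that whole set with probability at least $1/G$.*

Every game is 1-visible. A game with $k\le n$ unconstrained patrollers and all $x_i\le 1-1/G$ is $k$-visible, because $(x-v/G)/(1-1/G)$ is feasible for every patrol $v$ of size $k$.

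We use visibility only to estimate $\Pr(R\subseteq A_x)$ for $|R|\le r$. By Hoeffding's inequality, accuracy $\zeta$ with confidence $1-\delta$ takes $O(G^2\zeta^{-2}\log(2/\delta))$ rounds. If all attacks are reported afterwards, visibility is unnecessary.

**DEFINITION 2.** *The game is* monotone *if each $W_i(s)$ is stochastically nonincreasing in $s$, and $\mathcal X$ is closed under lowering entries within the grid.*

The second condition holds when subsets of patrols are patrols and $\mathcal X$ contains every feasible grid point.

**Utility Model and Problem Formulation:** Let $q_i(x)=\Pr(i\in A_x)$. The value of a commitment is
$$V(x)=\sum_i q_i(x)\,\mathbb E[x_iU_i^c+(1-x_i)U_i^u]\in[-m/2,m/2].$$
Its *loss* is $\max_{y\in\mathcal X}V(y)-V(x)$.

The mean payoffs can be estimated within $\varepsilon/(4m)$ in $\mathrm{poly}(n,G,1/\varepsilon)\log(2/\delta)$ rounds. Given estimates $\hat q(x)$ for all $x$, maximising the estimated value then has loss at most
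$$\max_x\|\hat q(x)-q(x)\|_1+\varepsilon/2. \tag{1}$$
It therefore suffices to learn $q$ uniformly over $\mathcal X$.

Low regret in the sense of [18] does not imply a near-optimal value. Take $n=2m$, $m$ patrollers and $W_i(s)=-s$, with ties favouring the first $m$ targets. Let $U_i^u$ be $0$ on those targets and $-0.5$ elsewhere, and let $U_i^c=U_i^u+0.1$. Uniform coverage earns $0.05m$. No coverage catches more than $m/2$ attacks in expectation. Sublinear regret against always patrolling the first $m$ targets thus forces them to receive at most $m/2+o(1)$ attacks per round. The defender then earns at most $-0.2m+o(1)$.

## 3. TWO MODEL-FREE DEFENCE STRATEGIES

Both strategies repeatedly find a commitment whose outcome the data cannot yet predict, and explore it. Neither estimates the utility distributions.

**The PAIRS algorithm:** This strategy predicts the response to $x$ by combining statistics on pairs of targets. Different pairs may come from different past commitments.

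Let $c_{ij}(x)$ be the covariance of the indicators of $i\in A_x$ and $j\in A_x$, and put $\zeta=1/(100n^2)$. A *summary* consists of numbers $\hat q_i\in[0,1]$ and $\hat c_{ij}\in[-1,1]$, all multiples of $\zeta$, such that
$$\Big|\sum_i\hat q_i-m\Big|\le1,\qquad \sum_{i\in I,\,j\in J}\hat c_{ij}\le5m\quad\text{for all disjoint } I,J. \tag{2}$$
Its *dispersion* is $\hat s=\lceil\sum_i\hat q_i(1-\hat q_i)\rceil$. Its *records at $x$* are the tuples $(i,j,x_i,x_j,\hat q_i,\hat q_j,\hat c_{ij},\hat s)$ for $i\ne j$.

> **Algorithm 1: PAIRS**
> 1. Start with an empty table.
> 2. Call $x$ *matched* if some summary has all its records at $x$ in the table.
> 3. While some $x$ is unmatched, play it to estimate every $q_i(x)$ and $c_{ij}(x)$ within $\zeta$, rounding included. Abort if the estimates are not a summary. Otherwise add their records at $x$.
> 4. For each $x$, let $\hat q(x)$ come from any summary that matches it.

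**The SPAN algorithm:** This strategy is for monotone games. By quantile coupling, we regard the $W_i(\cdot)$ as independent random nonincreasing functions. Put $d=m+1$. For an $m$-set $A$, a commitment $x$ and $j\notin A$, define
$$b_j=\mathbb I\big[W_j(x_j)>\min_{i\in A}W_i(x_i)\big],\qquad \rho_{A,x}=\sum_{j\notin A}b_j,$$
$$\chi_{A,x}=\mathbb I[\rho_{A,x}=0],\qquad \omega_{A,x}=(1+\rho_{A,x})^d .$$
Thus $\chi_{A,x}$ indicates that $A_x=A$.

The algorithm keeps a list $Z\subseteq\mathcal X$. A *predictor* for $x$ is a family of functions $g_A=\sum_z\lambda_{A,z}\chi_{A,z}$ with $\sum_z\lambda_{A,z}^2\le7$. Here $z$ ranges over members of $Z$ that agree with $x$ on $A$. With $\eta=(\varepsilon/(10m))^2$, its *score* is
$$\mathcal C_x(g)=1-\sum_A\mathbb E[2g_A-g_A^2]+(1+1/\eta)\sum_A\mathbb E[(\omega_{A,x}-1)g_A^2].$$
Let $Q(Z)$ contain the coordinatewise minima $z\wedge z'$ for $z,z'\in Z$, with up to $d$ entries lowered further. Lemma 8 shows that playing $Q(Z)$ reveals the scores for every $x$.

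> **Algorithm 2: SPAN**
> 1. Start with $Z=\emptyset$.
> 2. Estimate $\Pr(A_y=A)$ for all $A$ and $y\in Q(Z)$. Use enough rounds to get every score within $\eta$, and every vector $(\mathbb Eg_A)_A$ within $\eta$ in $\ell_1$.
> 3. If some $x$ has no predictor with estimated score at most $6\eta$, add it to $Z$ and return to step 2.
> 4. For each $x$, take such a predictor and let $\hat q_i(x)$ be the estimate of $\sum_{A\ni i}\mathbb Eg_A$.

Both algorithms finally output a commitment of largest estimated value. Their searches may take exponential time.

## 4. PERFORMANCE ANALYSIS

Throughout, $\varepsilon,\delta\in(0,1/2)$ and implied constants are absolute. Our main result needs no monotonicity.

**THEOREM 1.** *In a 2-visible game, with probability at least $1-\delta$, PAIRS stops within $\mathrm{poly}(n,G)\log(1/\delta)$ rounds and outputs a commitment of loss $O(\sqrt{m\log n})$.*

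In monotone games the remaining loss can be made arbitrarily small.

**THEOREM 2.** *In a monotone $m$-visible game, with probability at least $1-\delta$, SPAN stops within*
$$(nG)^{O(m\log(2m)+\log(1/\varepsilon))}\log(1/\delta)$$
*rounds and outputs a commitment of loss at most $\varepsilon$.*

For a large absolute constant $C$, put $m_0=\lceil C\varepsilon^{-2}\log n\rceil$. Running PAIRS when $m\ge m_0$ and SPAN otherwise gives the following.

**COROLLARY 3.** *In a monotone $\min\{m,m_0\}$-visible game, loss at most $\varepsilon m$ is attainable with probability $1-\delta$ in $(nG)^{O(m_0\log m_0)}\log(1/\delta)$ rounds, whatever the value of $m$.*

A bound polynomial in $n$, $G$ and $1/\varepsilon$ together is impossible.

**THEOREM 4.** *Let $n$ be large and $2\le p\le n^{1/5}$ an integer. Every algorithm that plays at most $n^{p/2}/10$ rounds has loss at least $(p\log n)^{-O(p)}$, with probability at least $2/3$, in some monotone game with $n+1$ targets, one patroller, $m=1$ and $G\le n^2$. This holds even if all attacks are reported.*

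Taking $p=\Theta(\log n/\log\log n)$ shows that loss $1/n$ needs $n^{\Omega(\log n/\log\log n)}$ rounds. On these games Theorem 2 gives $n^{O(\log n)}$.

## 5. PROOF OF THEOREM 1

We may assume $m\ge\max\{2,\log n\}$, since otherwise the loss bound is trivial. Write $\xi_i=-W_i(x_i)$, so that the $m$ smallest $\xi_i$ are attacked, and let $F_i$ be the distribution function of $\xi_i$. Choose $t_x$ with $\sum_iF_i(t_x)=m$. Put $\mu_i(x)=F_i(t_x)$ and $\sigma_x^2=\sum_i\mu_i(x)(1-\mu_i(x))\le m$.

**LEMMA 5.** *We have $\|q(x)-\mu(x)\|_1\le\sigma_x$, and $\sum_{i\in I,j\in J}c_{ij}(x)\le4m$ for disjoint $I,J$.*

PROOF. The sets $A_x$ and $B=\{i:\xi_i\le t_x\}$ are nested. Their symmetric difference has size $||B|-m|$, whose second moment is $\sigma_x^2$. This proves the first claim. It also shows that $|A_x\cap I|$ has standard deviation at most $\sigma_x$ plus that of $|B\cap I|$, hence at most $2\sigma_x$. Cauchy–Schwarz gives the second claim. □

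Lemma 5 alone is not enough. A past commitment may share only two coverage levels with $x$, and its threshold error may fall entirely on those two targets. We show that their covariance exposes such an error.

Fix $i\neq j$ and a commitment $z$. Let $N(u)$ count the targets other than $i,j$ whose $\xi$ under $z$ is at most $u$.

**LEMMA 6.** *There are constants $C_0,C_1$ such that, if $\sigma_z^2\ge C_0\log n$ and $\kappa\ge C_1\sqrt{\log n}/\sigma_z$, then for all $u$,*
$$\Pr(N(u)=m-1)\le\kappa\min\{\Pr(N(u)\le m-2),\Pr(N(u)\ge m)\}+\zeta. \tag{3}$$

PROOF. Let $v=\mathrm{Var}\,N(u)$ and $\Delta=|\mathbb EN(u)-(m-1)|$. All distribution functions move in the same direction between $t_z$ and $u$, so $|v-\sigma_z^2|\le\Delta+2$.

Assume the left side of (3) exceeds $\zeta$. Bernstein's inequality bounds it by $2\exp(-\Delta^2/(2v+\Delta))$. Hence $\Delta=O(\sigma_z\sqrt{\log n})$, and $v\in[\sigma_z^2/2,2\sigma_z^2]$ for large $C_0$.

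Reweight the law of $N(u)$ by $e^{\theta N(u)}$. It remains a sum of independent Bernoulli variables. Its variance changes by a factor of at most $e^{|\theta|}$, and this variance is the derivative of its mean in $\theta$. So some $|\theta|=O(\sqrt{\log n}/\sigma_z)\le1$ gives mean $m-1$ and variance $\Theta(\sigma_z^2)$.

By the Berry–Esseen theorem, the reweighted distribution function is within $O(1/\sigma_z)$ of the corresponding normal one. Let $\ell=\lfloor\sigma_z/\sqrt{\log n}\rfloor$, which is large when $C_0$ is. The point $m-1$ then has mass $O(1/\sigma_z)$, while the $\ell$ integers on either side of it have mass $\Omega(\ell/\sigma_z)$. Undoing the reweighting changes the ratio of these masses by at most $e^{|\theta|\ell}=O(1)$. □

**LEMMA 7.** *Let $z_i=x_i$ and $z_j=x_j$, and suppose (3) holds with $\kappa\le1/100$. Write $\mu=\mu(x)$, $q=q(z)$ and $v_l=q_l(1-q_l)$. If*
$$a:=\mu_i-q_i\ge100\kappa v_i+4\zeta,\qquad b:=q_j-\mu_j\ge100\kappa v_j+4\zeta,$$
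*then $c_{ij}(z)\ge ab/4-2\zeta$.*

PROOF. Let $\tau$ be the $(m-1)$-th smallest $\xi$ among the other targets under $z$. Put
$$S(u)=\Pr(\tau>u),\quad Y_i=F_i(\tau),\quad Y_j=F_j(\tau),\quad K=\mathrm{Cov}(Y_i,Y_j).$$
Both targets are attacked exactly when $\xi_i,\xi_j<\tau$, which has probability $\mathbb E[Y_iY_j]$. Moreover $q_i=\mathbb EY_i+e_i$, where
$$e_i=\int\Pr(N(u)=m-1)(1-F_j(u))\,dF_i(u),$$
and symmetrically for $j$. Therefore
$$c_{ij}(z)\ge K-e_iq_j-e_jq_i. \tag{4}$$

By (3), $e_j\le\kappa\min\{q_j,1-q_j\}+\zeta\le b/2$. Thus $\mathbb EY_j-\mu_j\ge b/2$. Also $\mu_i-\mathbb EY_i\ge a$. Define
$$\bar a=\mathbb E(\mu_i-Y_i)_+\ge a,\qquad \bar b=\mathbb E(Y_j-\mu_j)_+ .$$
Nondecreasing functions of $\tau$ have nonnegative covariance. In addition, $Y_i-\mu_i$ and $Y_j-\mu_j$ are both nonnegative when $\tau\ge t_x$ and both nonpositive otherwise. Hence
$$\begin{aligned}
K&\ge\mathbb E[(Y_i-\mathbb EY_i)(Y_j-\mu_j)_+]\ge a\bar b,\\
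K&\ge\mathbb E[(\mu_i-Y_i)_+(\mathbb EY_j-Y_j)]\ge\bar ab/2,\\
K&\ge\mathbb E[(Y_i-\mu_i)(Y_j-\mu_j)]\ge\mathbb E[(\mu_i-Y_i)_+(\mu_j-Y_j)_+].
\end{aligned} \tag{5}$$

We next bound $e_i$. Splitting the integral at $t_x$ gives
$$\int\min\{S,1-S\}\,dF_i\le\mathbb E|Y_i-\mu_i|\le2\bar a .$$
The last line of (5) gives
$$\int(1-S)(\mu_j-F_j)_+\,dF_i=\mathbb E\int_{\tau\le u\le t_x}(\mu_j-F_j(u))\,dF_i(u)\le K .$$
Apply (3) and $1-F_j\le1-\mu_j+(\mu_j-F_j)_+$, and argue in the same way for $e_j$. This yields
$$e_i\le\zeta+2\kappa\bar a(1-\mu_j)+\kappa K,\qquad e_j\le\zeta+2\kappa\bar b(1-\mu_i)+\kappa K .$$
Finally, $\kappa q_j(1-\mu_j)\le\kappa(v_j+b)\le b/50$ and $\kappa q_i(1-\mu_i)\le\kappa v_i\le a/100$. With (5), these give $e_iq_j+e_jq_i\le2\zeta+K/2$. The lemma follows from (4) and $K\ge ab/2$. □

We now prove the theorem. There are $\mathrm{poly}(n,G)$ possible records, and every completed iteration adds a new one. So $\mathrm{poly}(n,G)\log(1/\delta)$ rounds make all estimates accurate with probability $1-\delta$. On this event they satisfy (2) by Lemma 5, and the algorithm does not abort.

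Fix $x$ and a matching summary, and write $\mu=\mu(x)$. The record of each pair $i,j$ came from a played commitment $z$ that agrees with $x$ on that pair. By Lemma 5, and (1) with constant $\varepsilon$, it suffices to show $\|\hat q-\mu\|_1=O(\sqrt{m\log n})$. Let $C$ be a large constant.

**Case 1: $\hat s>C\log n$.** Each such $z$ had estimated dispersion $\hat s$. Lemma 5 gives $\sigma_z^2+\sigma_z\ge\hat s-2$, so $\sigma_z^2\ge\hat s/2$. Thus (3) holds with $\kappa=C_1\sqrt{2\log n/\hat s}\le1/100$. Put $\theta_i=100\kappa\hat q_i(1-\hat q_i)+6\zeta$ and
$$I=\{i:\mu_i-\hat q_i\ge\theta_i\},\qquad J=\{j:\hat q_j-\mu_j\ge\theta_j\}.$$
For $i\in I$ and $j\in J$, Lemma 7 yields $\hat c_{ij}\ge(\mu_i-\hat q_i)(\hat q_j-\mu_j)/16-3\zeta$. Summing and using (2),
$$\sum_{i\in I}(\mu_i-\hat q_i)\cdot\sum_{j\in J}(\hat q_j-\mu_j)\le96m .$$
One factor is therefore at most $10\sqrt m$. Coordinates outside $I\cup J$ contribute at most $\sum_i\theta_i\le100\kappa\hat s+1=O(\sqrt{m\log n})$, since $\hat s\le m+1$. The positive and negative parts of $\mu-\hat q$ have sums differing by at most 1, so the bound follows.

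**Case 2: $\hat s\le C\log n$.** Let $H=\{i:\hat q_i\ge1/2\}$. Then $\|\hat q-\mathbf 1_H\|_1\le2\hat s$ and $|H|\le2m+2$. For $i\in H$ and $j\notin H$, let $\pi=\Pr(N(t_x)\le m-1)$ under the corresponding $z$. By independence,
$$1-q_i(z)\ge(1-\mu_i)(1-\pi),\qquad q_j(z)\ge\mu_j(1-\mu_i)\pi .$$
If $1-\mu_i>2(1-\hat q_i+\zeta)$, then $\pi>1/2$, and so $(1-\mu_i)\mu_j\le2(\hat q_j+\zeta)$.

Put $\alpha=\sum_{i\in H}(1-\mu_i)$ and $\beta=\sum_{j\notin H}\mu_j$. Summing over these $i$ and all $j\notin H$ gives
$$(\alpha-4\hat s-1)\beta\le(2m+2)(4\hat s+1).$$
Also $|\alpha-\beta|=||H|-m|\le2\hat s+1$. Hence $\|\mu-\mathbf 1_H\|_1=\alpha+\beta=O(\sqrt{m\log n})$, which completes the proof. □

## 6. PROOF OF THEOREM 2

Define the error of a predictor by
$$\mathcal E_x(g)=\sum_A\mathbb E[\omega_{A,x}(g_A-\chi_{A,x})^2].$$
A set $A$ has $\rho_{A,x}=r$ exactly when its worst member has rank $m+r$. Hence, almost surely,
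$$\#\{A:\rho_{A,x}=r\}\le(r+1)^{m-1},\qquad\#\{A:\rho_{A,x}\le r\}\le(r+1)^m. \tag{6}$$
In particular $\sum_A1/\omega_{A,x}\le2$, and Cauchy–Schwarz gives
$$\sum_A\mathbb E|g_A-\chi_{A,x}|\le\sqrt{2\mathcal E_x(g)}. \tag{7}$$

**LEMMA 8.** *The score is an affine function of the probabilities $\Pr(A_y=A)$, $y\in Q(Z)$, with coefficients of total magnitude at most $|Z|n^{O(m)}/\eta$. Moreover,*
$$\mathcal E_x(g)-\eta\le\mathcal C_x(g)\le3\mathcal E_x(g)/\eta+\eta .$$

PROOF. For commitments that agree with $x$ on $A$, monotonicity gives
$$\chi_{A,z}\chi_{A,z'}=\chi_{A,z\wedge z'},\qquad\chi_{A,y}(1-b_j)=\chi_{A,y'},$$
where $y'$ replaces $y_j$ by $\min\{y_j,x_j\}$. Since $\omega_{A,x}$ has degree $d$ in the variables $1-b_j$, the first claim follows.

Let $\mathcal B=\sum_A\mathbb E[(\omega_{A,x}-1)g_A^2]$. Then $\mathcal E_x(g)=\mathcal B+\sum_A\mathbb E(g_A-\chi_{A,x})^2$. Using $\sum_A\chi_{A,x}=1$,
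$$\mathcal C_x(g)=\mathcal E_x(g)+\mathcal B/\eta-2\sum_A\mathbb E[g_A(1-\chi_{A,x})].$$
When $\rho_{A,x}\ge1$, we have $2|g_A|\le(\omega_{A,x}-1)g_A^2/\eta+\eta/(\omega_{A,x}-1)$. By (6), the sum of $1/(\omega_{A,x}-1)$ over these $A$ is at most $\frac43\sum_{r\ge1}(r+1)^{-2}<1$. The last term above thus has magnitude at most $\mathcal B/\eta+\eta$. Now use $0\le\mathcal B\le\mathcal E_x(g)$. □

**LEMMA 9.** *Let $\phi_1,\dots,\phi_M$ lie in a Hilbert space, with $\|\phi_t\|^2\le\Lambda$. Suppose each is within squared distance $\gamma$ of a common $D$-dimensional subspace, and that*
$$\Big\|\phi_t-\sum_{s<t}\lambda_s\phi_s\Big\|^2+\gamma\|\lambda\|_2^2>7\gamma\quad\text{for all }t,\lambda. \tag{8}$$
*Then $M\le D\log(1+M\Lambda/\gamma)$.*

PROOF. Let $K$ be the Gram matrix. The $t$-th Cholesky pivot of $\gamma I+K$ equals $\gamma$ plus the minimum of the left side of (8). So $\log\det(I+K/\gamma)\ge M\log8\ge2M$. All eigenvalues of $K$ are at most $M\Lambda$, and those beyond the $D$ largest sum to at most $M\gamma$. The log-determinant is therefore at most $D\log(1+M\Lambda/\gamma)+M$. □

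**LEMMA 10.** *Suppose each commitment in a sequence has $\mathcal E_x(g)>\eta^2$ for every predictor built from its predecessors. Then the sequence has length at most $(nG)^{O(m\log(2m)+\log(1/\eta))}$.*

PROOF. Let $\Gamma$ denote quantities bounded by $(2m)^{O(m)}$, possibly different at each occurrence. Fix $A$ and the levels $x_A$. Write $\min_{i\in A}W_i(x_i)$ as a nonincreasing function of a uniform $u\in(0,1)$. Given $u$, the $b_j$ are independent, with means $\pi_j$. Their total $h(u)=\sum_j\pi_j\le n$ is nondecreasing in $u$.

*Step 1: a norm independent of the other levels.* Let $f$ be a function of $u$ and $(W_j)_{j\notin A}$. Let $D_jf$ be its change when $W_j(\cdot)$ is replaced by an independent copy, and let $D_I=\prod_{j\in I}D_j$. Define
$$|f|_u^2=\sum_{|I|\le d}\mathbb E[(D_If)^2\mid u].$$
Replacing all coordinates in $J$ turns $f$ into $\sum_{I\subseteq J}D_If$, and $D_If$ does not depend on the copies outside $I$. So for $|J|\le d$,
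$$\mathbb E\Big[f^2\prod_{j\in J}b_j\,\Big|\,u\Big]\le2^d\sum_{I\subseteq J}\mathbb E[(D_If)^2\mid u]\prod_{j\in J\setminus I}\pi_j .$$
Since $\omega\le\Gamma\sum_{|J|\le d}\prod_{j\in J}b_j$, we obtain
$$\mathbb E[\omega f^2\mid u]\le\Gamma(1+h)^d|f|_u^2. \tag{9}$$

*Step 2: polynomial approximation.* Let $B_p(r)=\sum_{a\le p}(-1)^a\binom ra$. The Bonferroni inequalities give $|\mathbb I[r=0]-B_p(r)|\le\binom r{p+1}\le2^{-p}3^r$.

If $f$ is a function of $\rho$, then $D_If$ vanishes unless resampling changes $b_j$ for every $j\in I$. This event has probability at most $\prod_{j\in I}2\pi_j$, and it is independent of $\rho_{-I}=\sum_{j\notin A\cup I}b_j$. On it,
$$|D_I\chi|\le\mathbb I[\rho_{-I}=0],\qquad|D_I(\chi-B_p(\rho))|\le4^d2^{-p}3^{\rho_{-I}} .$$
Given $u$, we have $\Pr(\rho_{-I}=0)\le e^{d-h}$ and $\mathbb E\,9^{\rho_{-I}}\le e^{8h}$. Summing over $I$ costs a factor $(1+2h)^d\le\Gamma e^{h/2}$. Hence
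$$|\chi|_u^2\le\Gamma e^{-h/2},\qquad|\chi-B_p(\rho)|_u^2\le\Gamma4^{-p}e^{9h}. \tag{10}$$

*Step 3: a small family of weights.* For a fixed $x$, Markov's inequality and (6) give
$$\sum_A\Pr(h_A\le a)\le2\sum_A\Pr(\rho_{A,x}\le2a)\le2(2a+1)^m. \tag{11}$$
Integrating, $\sum_A\mathbb Ee^{-h_A/8}\le\Gamma$.

Put $a_r=2^{2^r}$, and let $R$ be least with $a_R\ge n$. For $r<R$, round $u_r=\Pr(h\le a_r)$ down to a number $\tilde u_r$ of the form $n^{-m}((1+a_r^{-3d})^l-1)$, with integer $l\ge0$. Then $u_r-\tilde u_r\le a_r^{-3d}(u_r+n^{-m})$. Define
$$w_A(u)=3^d+\sum_{r<R}(1+a_{r+1})^d\,\mathbb I[u>\tilde u_r].$$
Almost everywhere, $(1+h)^d\le w_A\le\Gamma n^{2d}$. The number of possible weights is at most $\prod_{r<R}O(a_r^{3d}m\log n)=n^{O(m)}$. Splitting each integral at $u_r$ and using (11),
$$\sum_A\int w_Ae^{-h_A/4}\,du\le\Gamma+\Gamma\sum_ra_r^{2d}\big(e^{-a_r/8}+a_r^{m-3d}\big)\le\Gamma. \tag{12}$$
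We use the Hilbert norm $\|f\|_w^2=\int w(u)|f|_u^2\,du$.

*Step 4: counting.* For $L\ge1$, put $p=\lceil7L\rceil$ and $N_0=\lceil n^{3d}e^L\rceil$. Round $u_*=\Pr(h\le L)$ down to a multiple $\tilde u_*$ of $1/N_0$, and let
$$f_A=\chi_{A,x}-B_p(\rho_{A,x})\,\mathbb I[u\le\tilde u_*].$$
For fixed $A$ and $x_A$, there are at most $nG$ possible indicators $b_j$. So the subtracted functions lie in a common space of dimension $D\le(N_0+1)(nG+1)^p$.

By (10), $|f_A|_u^2\le\Gamma e^{-L/4-h/4}$ outside $[\tilde u_*,u_*]$, and $|f_A|_u^2\le\Gamma$ inside it. With (12), this gives $\sum_A\|f_A\|_{w_A}^2\le\Gamma e^{-L/4}$. Round each $\|f_A\|_{w_A}^2$ up to a number $\gamma_A=2^ln^{-m}e^{-L/4}$, with integer $l\ge0$. We still have $\sum_A\gamma_A\le\Gamma e^{-L/4}$.

Give $x$ one *label* $(A,x_A,w_A,\gamma_A)$ for each $A$. There are $(nG)^{O(m)}$ possible labels. Suppose that for every label of $x$, inequality (8) fails for $\chi_{A,x}$ and the earlier commitments with that label. The resulting coefficients form a predictor, and (9) gives
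$$\mathcal E_x(g)\le\Gamma\sum_A\gamma_A\le\Gamma e^{-L/4}.$$
For a suitable $L=O(m\log(2m)+\log(1/\eta))$ this is at most $\eta^2$, a contradiction.

We can therefore charge each commitment to a label for which (8) holds. By Lemma 9 with $\Lambda=\Gamma n^{2d}$, each label is charged at most $(nG)^{O(m+L)}$ times. □

To finish, allow failure probability $\delta/(4t^2)$ in the $t$-th iteration of SPAN, and assume all estimates are accurate. An added commitment has all scores above $5\eta$, hence all errors above $\eta^2$ by Lemma 8. So Lemma 10 bounds $|Z|$.

By Lemma 8 and $|Q(Z)|\le|Z|^2(nG+1)^d$, the number of rounds is $\mathrm{poly}(|Z|,(nG)^m,1/\eta)\log(1/\delta)$. At termination, every chosen predictor has error at most $8\eta$. Then (7) gives $\|\hat q(x)-q(x)\|_1\le5m\sqrt\eta=\varepsilon/2$, and (1) completes the proof. □

## 7. PROOF OF THEOREM 4

We hide a set of $p$ targets whose effect is negligible unless all of them, and few others, are left undeterred.

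**Cancelling moments:** For $0\le l<p$ and $1\le j<p$, define points of $[-1,1]^p$ by
$$y^{l,j}=\frac l{p^2}\big(1,\dots,1,-(p-j),0,\dots,0\big),\qquad y^{l,p}=\Big(\frac l{p^2},\dots,\frac l{p^2},\frac{(-1)^{p-1-l}}{2^p}\binom{p-1}l\Big),$$
where $-(p-j)$ is in position $j$. For nonempty $J\subseteq[p]$, sum $\prod_{i\in J}y_i$ over these $p^2$ points.

If $\max J=j<p$, the contribution of $y^{l,j}$ cancels those of $y^{l,j+1},\dots,y^{l,p}$, and the other points contribute zero. If $p\in J$, the sum is a $(p-1)$-th finite difference of a monomial of degree $|J|-1$. So the sum vanishes unless $J=[p]$, when it equals $2^{-p}(p-1)!\,p^{-2(p-1)}$.

Let $\varphi$ be the 1-periodic path that goes linearly from $0$ to each point and back, spending equal time on every leg. Then $|\varphi_j'|\le2p^2$. The product $\varphi_J=\prod_{j\in J}\varphi_j$ has mean zero for nonempty proper $J$, and mean $\bar\varphi\ge p^{-O(p)}$ for $J=[p]$. Each $\varphi_i'\varphi_{J\setminus i}$ has mean zero, because the path retraces itself.

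**The games:** The targets are $0,\dots,n$. Let $G=(n-p)(p+2)+p+1$, and let $\mathcal X$ contain all grid points with $\sum_jx_j\le1$. Target $j\ge1$ is *deterred* if $x_j\ge(p+2)/G$. Target 0 is never deterred. The utility of target $j$ is $e^{-\xi_j}$, minus 1 if it is deterred, where $\xi_j>0$.

The undeterred set $S$ always has size $s\ge p+1$. Every set $\{0\}\cup B$ with $B\subseteq[n]$ and $|B|=p$ is attainable. Both payoffs are $0.5$ at target 0 and $-0.5$ elsewhere, so $V=q_0-0.5$. An arbitrarily small perturbation makes $U^c>U^u$ if desired.

Put $r=\lceil C_3p\log n\rceil$, $\Omega=rp$, $\alpha=1/(8p^2\Omega)$ and $a(t)=(te^{1-t})^r$. Note that $a\le1$ and $|a'|\le3r$. In the *null game*, all $\xi_j$ are standard exponential. In the game with hidden set $B$, we index $\varphi$ by $B$ and let
$$\Pr(\xi_j>t)=e^{-t}(1+f_j(t)),\qquad f_j(t)=\alpha\,a(t)\varphi_j(\Omega t)\ \text{ for } j\in B,$$
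with $f_j=0$ for $j\notin B$. These are valid laws, since $f_j(0)=0$ and $|f_j|,|f_j'|\le1/2$.

**Attack probabilities:** For $i\in S$,
$$q_i=\int_0^\infty e^{-st}(1+f_i-f_i')\prod_{j\in S\setminus i}(1+f_j)\,dt .$$
Expanding gives the null value $1/s$ and at most $4\cdot2^p$ terms
$$\beta e^b\int_0^\infty t^{b'}e^{-(b+s)t}\psi(\Omega t)\,dt .$$
Here $\emptyset\ne J\subseteq S\cap B$, $b=r|J|$ and $b'\in\{b-1,b\}$. The function $\psi$ is $\varphi_J$ or $\varphi_i'\varphi_{J\setminus i}$, and $|\beta|\|\psi\|_\infty\le1$.

If $\psi$ has mean zero, integrating its Fourier series bounds the term by
$$e^b\,b'!\sum_{l\ne0}(2\pi\Omega|l|)^{-b'-1}\le4\big(e/(2\pi)\big)^b\le4\cdot2^{-r}.$$
If $s\ge6rp$, the term is at most $e^bb'!/s^{b'+1}\le2^{-r}$, whatever the mean of $\psi$.

Call a commitment a *hit* if $B\subseteq S$ and $s<6rp$. For every other commitment we have shown $|q_i-1/s|\le\nu:=2^{p+4-r}$.

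For $S=\{0\}\cup B$, subtract $\bar\varphi$ from $\varphi_B$ and apply the same bound. This gives $q_0\ge1/(p+1)+\gamma-\nu$, where
$$\gamma=\alpha^p\bar\varphi\int_0^\infty a(t)^pe^{-(p+1)t}\,dt\ge(rp)^{-C_2p}$$
for an absolute constant $C_2$. The last step uses $a^p\ge1/2$ on $[1-1/(6rp),1]$.

Choose $C_3$ so that $\nu\le n^{-(C_2+2)p}$. For large $n$ we have $6rp\le\sqrt n$, and hence $\nu\le\gamma/4$. Every commitment that is not a hit therefore has loss at least $\gamma/2\ge(p\log n)^{-O(p)}$.

**Finding the hidden set:** Draw $B$ uniformly, and run the algorithm for $T\le n^{p/2}/10$ rounds in the null game. Each commitment played, and the output, is a hit with probability at most $n^{-p/2}$. So some hit occurs with probability at most $1/5$.

Until the first hit, this run can be coupled with the run in the game with hidden set $B$. The coupling fails with probability at most $T(n+1)\nu\le1/10$. Hence, for some $B$, the output is not a hit with probability at least $7/10$. □

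## 8. CONCLUSIONS

Against a stationary attacker with independent utilities, deterrence can be learned from patrol observations without a behaviour model. Under the stated visibility and monotonicity conditions, any fixed relative accuracy takes polynomially many rounds when $m$ is constant or $m\gg\log n$, and quasi-polynomially many in between. We do not know whether the intermediate range is polynomial, or whether visibility can be dropped in monotone games. Computational efficiency, and attackers whose preferences change over time, also remain open.
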